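# The capacity of temporal credit assignment under weight uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent networks whose weights are redrawn at every time step can be trained on long sequences, and the trained networks depend on a few nearly deterministic connections. How much credit such a network can propagate through time has not been determined. Here we find the limit over all choices of weights. In a linear network of $N$ neurons with synaptic signal-to-noise ratio at most $q$, the effective number of error directions that survive $T$ steps of backpropagation is at most $N\sqrt{q/[e(2T-1)]}$. Disjoint cell assemblies attain this value asymptotically, including the constant. More reliable synapses add at most the size of their largest matching. We then prove that no transfer function improves the law by more than a constant factor, as long as intrinsic noise prevents neurons from measuring their synaptic fluctuations precisely. A membrane leak gains at most a polylogarithmic factor for gradients that neither vanish nor explode. The same nonlinear networks can store order $N/\log(NT)$ bits, so credit assignment is much more restricted than storage. Finally, the method gives the optimal linear memory capacity under weight uncertainty, $(1+o(1))(qN^2/3)^{1/3}$.

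## I. Introduction

Learning in a recurrent neural network (RNN) requires tracing an error back to earlier states. Backpropagation through time (BPTT) does this with a product of Jacobians, which tends to vanish or explode [1]. With exact weights this can be avoided: orthogonal dynamics carry all $N$ error directions over any delay. Biological synapses, however, transmit unreliably [2].

Zou, Li and Huang [3], building on Ref. [4], described each recurrent connection by a spike-and-slab (SaS) distribution and trained its parameters. Their ensembles solve long-range tasks even when the weights are redrawn at every step. They also found low-dimensional dynamics, nearly deterministic self-connections, and a small set of very important (VIP) weights whose removal destroys performance. Their analytic theory concerns the infinitely wide network near initialization. It leaves open how weight uncertainty limits credit assignment in a finite trained network, and whether reliable weights are necessary.

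Several lines of work come close to this question. Dropout limits the trainable depth of randomly initialized networks [5], and finite-width effects are understood for random weights [6,7]. The effective rank of RNN Jacobians has been observed to lie well below its upper bound $N$ [8]. The linear memory capacity is at most $N$ [9], and the effect of additive noise on memory has been studied in detail [10–12]. Dropout in linear networks induces penalties of nuclear-norm type [13,14]. In control theory, multiplicative channel noise limits which unstable spectra can be stabilized [15,16]. These last two groups of results are the nearest relatives of our linear argument. To our knowledge, the optimal tradeoff between dimension and delay under synaptic noise was unknown even for linear networks.

In this work we determine that tradeoff. The number of usable credit directions is of order $N/\sqrt T$, plus the matching number of the reliable connections. The bound holds for all values of the weight parameters, and hence at every stage of any training method. We obtain its sharp constant for linear networks.

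Two further arguments are needed for the full dynamics. In a nonlinear network the gains depend on the synaptic noise and might cancel it. We control this with a coupling that makes the weights independent again once the whole trajectory is fixed. A leak lets signals bypass the synapses altogether. We show that such signals must repeatedly return through them.

## II. Model and credit capacity

We use the recurrent dynamics of Ref. [3], with rescaled intrinsic noise:

$$
h_t=(1-\alpha)h_{t-1}+\alpha\,(W_tr_{t-1}+u^{\rm in}_t+\sigma_t\odot\eta_t),\qquad r_t=\phi(h_t). \tag{1}
$$

Here $h_t\in\mathbb R^N$, $0<\alpha\le1$, and the $\eta_t$ are independent standard Gaussian vectors. The initial state and input currents are independent of the weights and noise. The entries of $W_t$ are independent across connections and times, and independent of $\eta$, with

$$
P(w_{ij})=\pi_{ij}\delta(w_{ij})+(1-\pi_{ij})\mathcal N(w_{ij}\,|\,m_{ij},\Xi_{ij}).
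$$

If $\pi_{ij}=1$ we set $m_{ij}=\Xi_{ij}=0$. The mean and variance of a weight are

$$
\mu_{ij}=(1-\pi_{ij})m_{ij},\qquad v_{ij}=(1-\pi_{ij})(\Xi_{ij}+\pi_{ij}m_{ij}^2).
$$

Fix $q>0$. A connection is *ordinary* if $\mu_{ij}^2\le qv_{ij}$, and *VIP* otherwise. The deterministic nonzero weights called VIP in Ref. [3] are VIP for every $q$. Let $\nu$ be the largest number of VIP connections with distinct sources and distinct targets. Any matrix supported on VIP connections has rank at most $\nu$, because a nonzero minor contains such a matching.

Put $\Gamma_t=\operatorname{diag}\phi'(h_{t-1})$. With the weight samples and additive noise held fixed, the Jacobian from time $s$ to time $t$ is

$$
J_{s,t}=[(1-\alpha)I+\alpha W_t\Gamma_t]\cdots[(1-\alpha)I+\alpha W_{s+1}\Gamma_{s+1}].
$$

Write $J=J_{0,T}$, $A=\mathbb EJ$ and $G=\mathbb EJJ^\top$, and assume these are finite. BPTT sends an error $\delta$ at time $T$ to $J^\top\delta$ at time zero. We define its *fidelity* as

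$$
\frac{|\mathbb EJ^\top\delta|^2}{\mathbb E|J^\top\delta|^2+\varepsilon^2|\delta|^2}. \tag{2}
$$

The resolution $\varepsilon$ is zero unless stated otherwise. In that case, the inverse fidelity minus one is the number of trials that must be averaged for the signal to match the noise.

Let $\rho_1\ge\dots\ge\rho_N$ be the singular values of $(G+\varepsilon^2I)^{-1/2}A$. Throughout, inverses are taken on the range and $0/0=0$. By the min–max principle, $\rho_k^2\le1$ is the best fidelity that can be guaranteed on a $k$-dimensional space of errors. The *credit capacity* is

$$
C_T=\sum_k\rho_k^2=\sup_B\Big\{2\operatorname{tr}(BA)-\operatorname{tr}\big[B(G+\varepsilon^2I)B^\top\big]\Big\}. \tag{3}
$$

A subspace on which all errors have fidelity at least $1/2$ has dimension at most $2C_T$. A deterministic invertible Jacobian has $C_T=N$.

We consider two settings.

**Gated linear setting.** The $\Gamma_t$ are fixed matrices. By conditioning, this covers gates determined by the input. It also covers any nonlinear network whose backward pass draws fresh synaptic noise.

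**Nonlinear setting.** The forward and backward passes use the same weights. We allow $r_{t-1}$, $\Gamma_t$ and $\sigma_t$ to be arbitrary measurable functions of the inputs and $h_0,\dots,h_{t-1}$. We assume that, for some $\kappa>0$,

$$
\sum_{j:\,(i,j)\ \rm ordinary}(m_{ij}^2+\Xi_{ij})\,r_{t-1,j}^2\le\kappa\,\sigma_{t,i}^2\qquad\text{for all }i,t. \tag{4}
$$

Bounded rates, weights of the usual size $N^{-1/2}$ and a fixed intrinsic noise level give a $\kappa$ independent of $N$. In this setting, the expectations defining $A$ and $G$ may be conditioned on any part of the inputs and the trajectory, including all of them. We bound the mean $\mathbb EC_T$ of the resulting capacity. The loss of fidelity is therefore not just a consequence of averaging over different trajectories.

When $\alpha=1$, the matrices $\Gamma_t$ need not be diagonal in either setting.

## III. Results

In this section we state the capacity laws and their consequences. The upper bounds are proved in Sec. IV, and the networks attaining them are analyzed in Appendix C.

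### A. The sharp law for linear networks

**Theorem 1.** *In the gated linear setting with $\alpha=1$,*

$$
C_T\le\nu+N\sqrt{\frac{q}{e(2T-1)}}. \tag{5}
$$

*If $\nu=0$, then for every $k$,*

$$
\rho_k^2\le\Big(1+\frac{k^2}{qN^2}\Big)^{-T}. \tag{6}
$$

*Equality in Eq. (6) is attained whenever $k$ divides $N$. For fixed $q$, $T\to\infty$, $T=o(N^2)$ and any $\nu\le N$, a network with $\Gamma_t=I$ attains Eq. (5) up to a factor $1-o(1)$.*

The optimal network has $\nu$ deterministic self-connections. Its other neurons form disjoint, fully connected assemblies of size about $\sqrt{2T/q}$. Distributed codes, non-normal amplification and time-dependent gates cannot improve its leading constant. By Eq. (6), resolving $k$ directions without VIP weights requires at least $(1+k^2/qN^2)^T-1$ trials.

The theorem also shows when reliable weights are necessary. Suppose a stimulus of dimension $d\le N$, with zero mean and identity covariance, is encoded linearly, held by a linear network for $T$ steps, and decoded linearly. Absorb the encoder into $\Gamma_1$. By Eq. (3), the mean squared error is at least $d-C_T$. Taking $q=Td^2/(6N^2)$ in Eq. (5) gives the following.

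**Corollary.** *If the recall error is at most $d/2$, then at least $d/4$ connections, with distinct sources and distinct targets, have signal-to-noise ratio above $Td^2/(6N^2)$.*

The corollary also holds for the linear mean-field dynamics of Ref. [3], which have the same first and second moments.

### B. Arbitrary nonlinearities

**Theorem 2.** *In the nonlinear setting with $\alpha=1$,*

$$
\mathbb EC_T\le\nu+N\sqrt{\frac{\tilde q}{e(2T-1)}},\qquad \tilde q=c(\kappa)(1+q), \tag{7}
$$

*where $c(\kappa)$ depends only on $\kappa$. If all ordinary connections satisfy $m_{ij}^2\le q\,\Xi_{ij}$, one may take $\tilde q=q+\kappa(1+q)$.*

There is no assumption of stability, smoothness or stationarity. The order $N/\sqrt T$ is attained by taking $\phi(h)=h$ and choosing $\sigma_t$ to satisfy Eq. (4). In the second case of the theorem, even the sharp linear constant is recovered as $\kappa\to0$.

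Storage obeys no such law. Under the same assumptions, with $\nu=0$, saturating assemblies retain order $N/\log(NT)$ bits for $T$ steps. For fixed $q,\kappa$ and $T=N^2$, a network can therefore remember order $N/\log N$ bits, although no network without VIP weights carries more than $O(1)$ directions of credit. This gives a quantitative form of the conflict between robust storage and gradient learning identified in Ref. [1].

Condition (4) cannot be dropped. Without intrinsic noise, a neuron can count its failed synapses and compensate for them. Appendix C gives such a network with capacity at least of order $N/\log^2T$.

### C. Leaky neurons

For $\alpha<1$ the size of the gradient must be taken into account. A network with no connections has perfect fidelity at $\varepsilon=0$, although its gradient is only $(1-\alpha)^T$. One exponentially large amplification could also offset this decay. We exclude these cases with a positive resolution and a bound on gradient growth.

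**Theorem 3.** *Let $0<\alpha<1$ and $0<\varepsilon<1$. Suppose the $\Gamma_t$ are diagonal and $\mathbb E\|J_{s,t}\|_F^2\le L^2$ for all $0\le s\le t\le T$. Put $K=\lceil\alpha^{-1}\ln(L^2/\varepsilon)\rceil$. If $T\ge K$, then in the nonlinear setting*

$$
\mathbb EC_T\le8+8K\nu+128\,K^{3/2}N\sqrt{\tilde q/T}. \tag{8}
$$

*In the gated linear setting, the same bound holds with $\tilde q=q$.*

Fix $\alpha,q,\kappa$, and let $L$ and $1/\varepsilon$ be at most polynomial in $N$. Without VIP weights, the capacity is then $O(1+N\log^{3/2}N/\sqrt T)$. Leaky assemblies reach order $N/\sqrt T$ for $T\to\infty$, $T=o(N^2)$, so both exponents are optimal.

### D. Memory for input sequences

Consider $h_t=W_th_{t-1}+w^{\rm in}\xi_t$, driven from the remote past by independent scalar inputs of zero mean and unit variance. Assume the stationary state has finite variance. Following Jaeger [9], the memory capacity ${\rm MC}$ is the sum over $s\ge0$ of the squared correlation between $\xi_{t-s}$ and its best linear estimate from $h_t$. With exact weights its maximum is $N$.

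**Theorem 4.** *Put $M_*=(qN^2/3)^{1/3}$. Every such network satisfies*

$$
{\rm MC}\le\nu+\big(1+\sqrt{M_*}\big)^2.
$$

*For fixed $q$ and $N\to\infty$, a feedforward chain of narrowing layers, with $\nu=0$, has ${\rm MC}\ge(1-o(1))M_*$.*

## IV. Mechanistic analysis of credit propagation

We first bound what one step can transmit and then combine the steps. Afterwards we treat nonlinearity, leak and sequence memory.

We write $s_j$ for singular values in decreasing order and $\|\cdot\|_*$ for their sum. We use Horn's inequalities [17, Sec. 3.3]: for $U=U_T\cdots U_1$, every $k$ and every $p>0$,

$$
\prod_{j\le k}s_j(U)\le\prod_{j\le k}\prod_ts_j(U_t),\qquad
\sum_js_j(U)^p\le\sum_j\prod_ts_j(U_t)^p. \tag{9}
$$

Let $\theta(x)=x^2/(1+x^2)$. This function is increasing and log-concave for $x>0$, since $(\ln\theta)'=2/[x(1+x^2)]$ is positive and decreasing.

### A. One step of synaptic transmission

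For a fixed matrix $R$, independence of the weights gives

$$
\mathbb E\,WRR^\top W^\top=\mu RR^\top\mu^\top+D,\qquad
D=\operatorname{diag}\Big(\sum_jv_{ij}g_j\Big),\qquad g_j=(RR^\top)_{jj}. \tag{10}
$$

Split $\mu=\mu^{\rm o}+\mu^{\rm VIP}$ into its ordinary and VIP parts, and define

$$
\chi_i=\frac{\sum_j(\mu^{\rm o}_{ij})^2g_j}{\sum_jv_{ij}g_j},\qquad F^2=\sum_i\chi_i. \tag{11}
$$

For the original weights, $F^2\le qN$. Later we use other means and variances with the same set of VIP positions, so the next lemma assumes only that $F$ is finite.

**Lemma 1.** *Let $G'\succeq\mu RR^\top\mu^\top+D$ and $U=G'^{-1/2}\mu R$. Then $\|U\|\le1$, and there are numbers $x_j\ge0$ such that*

$$
s_{\nu+j}(U)^2\le\theta(x_j),\qquad\sum_jx_j\le\sqrt N\,F.
$$

*Proof.* The norm bound follows from $G'\succeq\mu RR^\top\mu^\top$. Put $X_{ij}=\mu_{ij}^{\rm o}\sqrt{g_j/D_{ii}}$, with a zero row when $D_{ii}=0$. Let $\hat R$ be $R$ with its nonzero rows normalized. Then

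$$
\mu^{\rm o}R=D^{1/2}X\hat R,\qquad\|X\|_F=F,\qquad\|\hat R\|_F\le\sqrt N. \tag{12}
$$

Set $x_j=s_j(X\hat R)$. Their sum is at most $\|X\|_F\|\hat R\|_F\le\sqrt NF$.

Take any subspace of dimension $\nu+j$ in the range of $G'$. It contains a vector $\delta\ne0$ such that $\delta^\top\mu^{\rm VIP}=0$ and $D^{1/2}\delta$ is orthogonal to the first $j-1$ left singular vectors of $X\hat R$. For this vector,

$$
|R^\top\mu^\top\delta|^2\le x_j^2\,\delta^\top D\delta,\qquad
\delta^\top G'\delta\ge|R^\top\mu^\top\delta|^2+\delta^\top D\delta.
$$

Hence $|R^\top\mu^\top\delta|^2\le\theta(x_j)\,\delta^\top G'\delta$. The min–max principle completes the proof. ∎

Thus all directions share one budget of signal-to-noise amplitudes $x_j$, whatever the state covariance.

### B. Accumulation over time: proof of Theorem 1

Let $A_t=\mathbb EJ_{0,t}$ and $G_t=\mathbb EJ_{0,t}J_{0,t}^\top$. Equation (10) gives $G_t$ when $R=\Gamma_tG_{t-1}^{1/2}$. Define

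$$
U_t=G_t^{-1/2}\mu\,\Gamma_tG_{t-1}^{1/2}.
$$

Since $A_tA_t^\top\preceq G_t$, the range of $A_t$ lies in that of $G_t$. Induction from $A_0=G_0=I$ therefore gives $G_T^{-1/2}A_T=U_T\cdots U_1$.

Let $x_{t,j}$ and $F_t$ come from Lemma 1, and put $\bar x_j=T^{-1}\sum_tx_{t,j}$. By Eq. (9) and log-concavity,

$$
C_T\le\nu+\sum_j\prod_t\theta(x_{t,j})\le\nu+\sum_j\theta(\bar x_j)^T.
$$

The function $\theta(x)^T/x$ is largest at $x^2=2T-1$. Its value there is $(1-\frac1{2T})^T/\sqrt{2T-1}$, which is at most $[e(2T-1)]^{-1/2}$. Consequently,

$$
C_T\le\nu+\sqrt{\frac{N}{e(2T-1)}}\;\frac1T\sum_{t=1}^TF_t. \tag{13}
$$

This proves Eq. (5), because $F_t\le\sqrt{qN}$. The derivation of Eq. (13) also allows $\mu$ and $v$ to depend on time.

If $\nu=0$, the first inequality in Eq. (9) and log-concavity give

$$
\rho_k^{2k}\le\prod_t\prod_{j\le k}\theta(x_{t,j})\le\theta(\sqrt qN/k)^{kT},
$$

which is Eq. (6). ∎

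### C. Decoupling gains from weights: proof of Theorem 2

In a nonlinear network, later gains depend on earlier weights, so the second moments no longer obey a closed recursion. Conditioning on the trajectory fixes the gains but correlates the weights. We restore independence by distributing the intrinsic noise among the synapses and revealing a noisy copy of each weight. Decomposing a measure through Gaussian observations is familiar from stochastic localization [18].

For an ordinary connection, define

$$
Y_{t,ij}=W_{t,ij}+\tau_{ij}\eta'_{t,ij},\qquad\tau_{ij}^2=(m_{ij}^2+\Xi_{ij})/\kappa,
$$

with new independent standard Gaussians $\eta'$. For a VIP connection, take $\tau_{ij}=0$. In Eq. (1), replace $W_tr_{t-1}+\sigma_t\odot\eta_t$ by

$$
Y_tr_{t-1}+\hat\sigma_t\odot\eta_t,\qquad
\hat\sigma_{t,i}^2=\sigma_{t,i}^2-\sum_j\tau_{ij}^2r_{t-1,j}^2.
$$

These variances are nonnegative by Eq. (4). Given the inputs, the past and $W_t$, the new expression is $W_tr_{t-1}$ plus independent centered Gaussians of variances $\sigma_{t,i}^2$. The joint law of inputs, weights and states is therefore unchanged.

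Call an ordinary connection *slab type* if $m_{ij}^2\le2(1+q+\kappa)\Xi_{ij}$, and *spike type* otherwise. Let $\mathcal F$ be generated by $h_0$, the inputs, all $\eta_t$ and $Y_t$, and the indicators recording which slab-type connections are present at each time. This conditioning has three properties.

1. The trajectory and all gains $\Gamma_t$ are determined by $\mathcal F$.
2. Given $\mathcal F$, the weights are independent. The conditional mean $\mu'_{t,ij}$ and variance $v'_{t,ij}$ depend only on the observation of that connection at that time.
3. The conditional second moments therefore obey the gated linear recursion. In particular, the numbers $g_j$ used at step $t$ are independent of the observations made at step $t$.

Appendix A proves the following estimate.

**Lemma 2.** *For fixed $g_j\ge0$, the ratio $\chi_i$ formed from $\mu'$ and $v'$ satisfies $\mathbb E\chi_i\le\tilde q$, with $\tilde q$ as in Theorem 2.*

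Together with the third property, this gives

$$
\mathbb EF_t^2\le\tilde qN. \tag{14}
$$

Apply Eq. (13) conditionally on $\mathcal F$ and take expectations. This proves Eq. (7) for the capacity conditioned on $\mathcal F$.

By Eq. (3), the capacity is a supremum of affine functions of $(A,G)$, and hence convex. Jensen's inequality shows that conditioning on less information cannot increase its mean. The inputs and trajectory are $\mathcal F$-measurable, so the theorem follows. ∎

The coupling, Eq. (14) and the convexity argument hold for every $\alpha$ and $\varepsilon$.

### D. Credit carried by the leak: proof of Theorem 3

In the nonlinear setting, we condition on $\mathcal F$ until the last step. Put $\beta=1-\alpha$, and let $M_t=M_t^{\rm o}+M_t^{\rm VIP}$ be the mean of $\alpha W_t\Gamma_t$. Then

$$
A_t=(\beta I+M_t)A_{t-1},\qquad G_t=(\beta I+M_t)G_{t-1}(\beta I+M_t)^\top+D_t,
$$

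where $D_t$ is given by Eq. (10) with $R=\alpha\Gamma_tG_{t-1}^{1/2}$. Let $\Delta_t$ be diagonal with entries $\sqrt{(G_{t-1})_{jj}}$. Because $\Gamma_t$ is diagonal, the factorization in Eq. (12) becomes

$$
M_t^{\rm o}\Delta_t=D_t^{1/2}X_t,\qquad\|X_t\|_F=F_t.
$$

Also $A_{t-1}=\Delta_t\hat A_t$, where the rows of $\hat A_t$ have norm at most one.

**Noise budget.** Fix $k$. Let the columns of $V$ be the first $k$ left singular vectors of $(G_T+\varepsilon^2I)^{-1/2}A_T$. Define

$$
B_T=V^\top(G_T+\varepsilon^2I)^{-1/2},\qquad B_{t-1}=B_t(\beta I+M_t).
$$

The product $B_tA_t$ does not depend on $t$, and its singular values are $\rho_1,\dots,\rho_k$. (The scalar version of this conservation law is used in Ref. [12].) Put $\zeta_t^2=\operatorname{tr}(B_tD_tB_t^\top)$. Unrolling the recursion for $G_t$ gives

$$
\sum_t\zeta_t^2\le\operatorname{tr}(B_TG_TB_T^\top)\le k. \tag{15}
$$

**Removing dominant directions.** Consider a window $\mathcal I=\{t_0+1,\dots,t_1\}$ of length $K$. Write $\zeta_{\mathcal I}^2=\sum_{t\in\mathcal I}\zeta_t^2$ and $F_{\mathcal I}^2=\sum_{t\in\mathcal I}F_t^2$.

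The matrices $\sum_{\mathcal I}\hat A_t^\top\hat A_t$ and $\sum_{\mathcal I}B_tD_tB_t^\top$ have traces at most $NK$ and $\zeta_{\mathcal I}^2$. Remove the first $\lfloor k/4\rfloor$ eigenvectors of each. Also remove the row spaces of $M_t^{\rm VIP}A_{t-1}$ from $\mathbb R^N$, and the column spaces of $B_tM_t^{\rm VIP}$ from $\mathbb R^k$. We obtain orthogonal projections $Q$ and $P$, each of corank at most $k/4+K\nu$, such that for $t\in\mathcal I$,

$$
\|\hat A_tQ\|\le2\sqrt{NK/k},\qquad\|PB_tD_t^{1/2}\|\le2\zeta_{\mathcal I}/\sqrt k,
$$

$$
M_t^{\rm VIP}A_{t-1}Q=0,\qquad PB_tM_t^{\rm VIP}=0.
$$

**Credit passing through synapses.** Let $a_{t,i}$ and $y_{t,i}$ be the norms of row $i$ of $A_tQ$ and $M_tA_{t-1}Q$. Let $b_{t,i}$ and $z_{t,i}$ be the norms of column $i$ of $PB_t$ and $PB_tM_t$. The recursions imply

$$
a_{t,i}\le\beta a_{t-1,i}+y_{t,i},\qquad b_{t-1,i}\ge\beta b_{t,i}-z_{t,i}. \tag{16}
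$$

By the Cauchy–Schwarz inequality,

$$
\sum_ib_{t,i}y_{t,i}\le\zeta_tF_t\|\hat A_tQ\|,
$$

$$
\sum_ia_{t-1,i}z_{t,i}\le\sqrt N\,\|PB_tD_t^{1/2}X_t\|_F\le2\sqrt{N/k}\;\zeta_{\mathcal I}F_t.
$$

Thus $f_i=\sum_{t\in\mathcal I}(b_{t,i}y_{t,i}+a_{t-1,i}z_{t,i})$ satisfies

$$
\sum_if_i\le4\sqrt{NK/k}\;\zeta_{\mathcal I}F_{\mathcal I}. \tag{17}
$$

Credit that stays in one neuron decays unless it is renewed through synapses. Precisely, Appendix B shows that Eq. (16) implies

$$
a_{t_1,i}b_{t_1,i}\le2\beta^Ka_{t_0,i}b_{t_1,i}+4f_i. \tag{18}
$$

On the other hand, the triangle inequality and the coranks of $P$ and $Q$ give

$$
\sum_ia_{t_1,i}b_{t_1,i}\ge\|PB_{t_1}A_{t_1}Q\|_*\ge(k/2-2K\nu)\rho_k.
$$

Put $E_{\mathcal I}=\varepsilon^{-1}\|A_{t_0}\|_F\|\mathbb EJ_{t_1,T}\|_F$. Since $\|B_T\|\le1/\varepsilon$, we have $\sum_ia_{t_0,i}b_{t_1,i}\le E_{\mathcal I}$. Summing Eq. (18) over neurons and using Eq. (17) yields

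$$
k\rho_k/2\le2K\nu+2\beta^KE_{\mathcal I}+16\sqrt{NK/k}\;\zeta_{\mathcal I}F_{\mathcal I}.
$$

**Averaging over windows.** Average this inequality over $\lfloor T/K\rfloor\ge T/(2K)$ disjoint windows, and let $\bar E$ be the average of $E_{\mathcal I}$. Equation (15) and the Cauchy–Schwarz inequality give

$$
k\rho_k\le\Theta:=4K\nu+4\beta^K\bar E+\frac{64K^{3/2}\sqrt N}{T}\Big(\sum_tF_t^2\Big)^{1/2}.
$$

The quantity $\Theta$ does not depend on $k$, so $C_T\le\sum_k\min(1,\Theta^2/k^2)\le2\Theta$.

Finally, average over $\mathcal F$. Jensen's inequality and the Cauchy–Schwarz inequality give $\mathbb E\bar E\le L^2/\varepsilon$, while $\beta^K\le\varepsilon/L^2$. Equation (14) and convexity now give Eq. (8). In the gated linear setting, use $F_t^2\le qN$ instead. ∎

### E. Stationary memory: proof of Theorem 4

The stationary covariance satisfies $G=\mu G\mu^\top+D+w^{\rm in}w^{{\rm in}\top}$. Put $U=G^{-1/2}\mu G^{1/2}$ and $b=G^{-1/2}w^{\rm in}$. Lemma 1 applies with $R=G^{1/2}$ and gives $\sum_jx_j\le\sqrt qN$.

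The squared correlation at lag $s$ is $|G^{-1/2}\mu^sw^{\rm in}|^2=|U^sb|^2$. Hence ${\rm MC}=\operatorname{tr}S$, where

$$
S=\sum_{s\ge0}U^sbb^\top(U^\top)^s=USU^\top+bb^\top.
$$

Since $bb^\top\preceq I-UU^\top$, telescoping gives $S\preceq I$.

Let $p_j$ and $p'_j$ be the eigenvalues of $S$ and $USU^\top$, in decreasing order. Rank-one interlacing gives $p'_j\ge p_{j+1}$. For $a\in\{1,3\}$, it follows that $\sum_jp_j^a-\sum_j(p'_j)^a\le1$. Equation (9), applied to $US^{1/2}$, gives $\sum_j(p'_j)^a\le\sum_js_j(U)^{2a}p_j^a$. Using $1-\theta(x)^a\ge1/(1+x^2/a)$, we obtain

$$
\sum_j\frac{p_{\nu+j}^a}{1+x_j^2/a}\le1.
$$

The case $a=1$ shows that the indices with $x_j^2\le\sqrt{M_*}$ contribute at most $1+\sqrt{M_*}$ to the trace. On the remaining indices, the case $a=3$ gives $\sum p_{\nu+j}^3/x_j^2\le(1+3/\sqrt{M_*})/3$. By Hölder's inequality, their contribution is at most

$$
\Big(\sum p_{\nu+j}^3/x_j^2\Big)^{1/3}\Big(\sum x_j\Big)^{2/3}
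\le M_*\big(1+3/\sqrt{M_*}\big)^{1/3}\le M_*+\sqrt{M_*}.
$$

The first $\nu$ eigenvalues contribute at most $\nu$. Adding the three parts proves the upper bound. ∎

## V. Conclusion

Weight uncertainty imposes a tradeoff between the dimension and the duration of credit. Without reliable connections, carrying $d$ error directions for $T$ steps requires $d^2T\lesssim qN^2$. Disjoint assemblies reach this limit. Under our assumptions, nonlinearity changes it by at most a constant factor and leak by at most a polylogarithmic factor.

To go beyond the limit, a network needs reliable connections with many distinct sources and targets. Deterministic self-connections achieve the largest matching, $\nu=N$, with only $N$ weights. This is consistent with the nearly deterministic diagonal and small VIP fraction found in Ref. [3]. The agreement is qualitative: the digit-classification experiment there has no intrinsic noise, and the constants of Theorem 3 are too large for networks of that size.

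Some questions remain open. Our proofs use weights that are redrawn at every step, and do not cover a single frozen sample. The nonlinear theorems concern the Jacobian of the sampled network. They do not bound the reparametrized Jacobian of the mean-field algorithm, which averages out part of the synaptic noise. We have also not determined the optimal logarithmic factor in Theorem 3.

## Appendix A: Residual uncertainty of a synapse

We prove Lemma 2. Fix a neuron and a time. VIP connections and identically zero weights contribute to neither sum in Eq. (11). The ratio $\chi$ is at most the sum of the corresponding ratios for the two types of ordinary connection, so we treat these separately.

Put $\gamma=\Xi/(\Xi+\tau^2)$. Given $Y$ and the presence of the connection, its weight is Gaussian with mean $m'=m+\gamma(Y-m)$ and variance $\gamma\tau^2$.

**Slab type.** Condition on the presence indicators. Absent connections have $\mu'=v'=0$. Present ones have $v'=\gamma\tau^2$ and $\mathbb E\mu'^2=m^2+\gamma\Xi$. The denominator of $\chi$ is therefore constant, and

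$$
\frac{\mathbb E\mu'^2}{v'}=\frac{m^2}{\Xi}\Big(1+\frac{\Xi}{\tau^2}\Big)+\frac{\Xi}{\tau^2}\le(1+\kappa)\frac{m^2}{\Xi}+\kappa.
$$

This type contributes at most $2(1+\kappa)(1+q+\kappa)+\kappa$. If every ordinary connection has $m^2\le q\Xi$, all are of slab type and the bound is $q+\kappa(1+q)$.

**Spike type.** Here $\Xi\le m^2/2$, $\Xi\le\tau^2/2$ and $q\Xi\le m^2/2$. The ordinary-connection inequality $(1-\pi)m^2\le q(\Xi+\pi m^2)$ then forces $\pi\ge1/[2(1+q)]$.

Let $\psi_0$ and $\psi_1$ be the densities of $\mathcal N(0,\tau^2)$ and $\mathcal N(m,\Xi+\tau^2)$. Put

$$
\ell=\frac{\psi_1(Y)}{\psi_0(Y)},\qquad z=\frac{Y-m}{\tau},\qquad s=m'^2+\gamma\tau^2,\qquad\omega=(1-\pi)m^2.
$$

The posterior probability of presence is $p=(1-\pi)\ell/[\pi+(1-\pi)\ell]$. Thus $\mu'=pm'$ and $v'\ge p(1-p)s$. The Cauchy–Schwarz inequality applied to $m=m'-\gamma\tau z$ gives $m^2\le s(1+z^2)$. It follows that

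$$
\frac{\mu'^2}{v'}\le\frac{p}{1-p}\le\frac\ell\pi,\qquad
\frac{\omega}{v'}\le(1+z^2)\frac{[\pi+(1-\pi)\ell]^2}{\pi\ell}\le\frac{(1+z^2)(\ell+\ell^{-1})}{\pi}.
$$

Moreover, $\mathbb E\mu'^2\le\mathbb Ew^2\le2\omega$.

We claim that $\mathbb E[(1+z^2)(\ell+\ell^{-1})]\le c_0(\kappa)<\infty$. In units where $\tau=1$, we have $|m|\le\sqrt\kappa$ and $\Xi\le1/2$. The density of $Y$ is at most $\psi_0+\psi_1$, so the integrand is at most

$$
(1+z^2)\Big(\psi_0+\psi_1+\frac{\psi_1^2}{\psi_0}+\frac{\psi_0^2}{\psi_1}\Big)\le c_1(1+Y^2)\,e^{-Y^2/6+c_1|Y|},
$$

where $c_1$ depends only on $\kappa$. This proves the claim.

Let $\lambda_j$ be probabilities proportional to $g_j\omega_j$ over the spike-type connections. If all these numbers vanish, there is nothing to prove. By Jensen's inequality, the ratio for this type is at most

$$
\Big(\sum_j\lambda_j\frac{\mu_j'^2}{\omega_j}\Big)\Big(\sum_l\lambda_l\frac{\omega_l}{v'_l}\Big).
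$$

In the expanded product, the coefficient of $\lambda_j\lambda_l$ has mean at most $c_0/\pi_j$ if $j=l$. If $j\ne l$, independence bounds its mean by $2c_0/\pi_l$. The total is at most $4(1+q)c_0(\kappa)$. Adding the two types proves the lemma. ∎

## Appendix B: The inequality for one leaky neuron

We prove Eq. (18). Drop the neuron index and take $t_0=0$. Replace $a_t,y_t,b_t,z_t$ by

$$
\beta^{-t}a_t,\qquad\beta^{-t}y_t,\qquad\beta^tb_t,\qquad\beta^{t-1}z_t.
$$

This preserves $f$ and $a_Kb_K$, and reduces the claim to the case $\beta=1$.

If $a_0>a_K/2$, the claim is immediate. Otherwise, let $s$ be the last time with $a_s\le a_K/2$, and suppose that $a_Kb_K>4f$. Then $s<K$, and for every $t\ge s+1$,

$$
b_t\ge b_K-\sum_{u>t}z_u\ge b_K-\frac{2f}{a_K}>\frac{b_K}{2}.
$$

The middle step uses $a_{u-1}>a_K/2$ for $u>t$. Hence

$$
\frac{a_K}{2}\le a_K-a_s\le\sum_{t>s}y_t\le\frac{2f}{b_K},
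$$

a contradiction. ∎

## Appendix C: Optimal networks and examples

Any nonzero mean with signal-to-noise ratio $q$ can be realized by a Gaussian slab ($\pi=0$, $\Xi=m^2/q$) or by transmission failures ($\Xi=0$, $\pi=1/(1+q)$).

### 1. Assemblies

Connect $n$ neurons to one another with weights of mean $1/n$ and variance $1/(qn^2)$. Let $\Pi=\mathbf1\mathbf1^\top/n$ and $y_t=\mathbf1^\top G_t\mathbf1/n^2$, so that $y_0=1/n$. For the gates used below, $A_T^\top\mathbf1=\mathbf1$. The uniform error therefore has fidelity $(y_T/y_0+\varepsilon^2)^{-1}$. For disjoint assemblies, $A_T$ and $G_T$ are block diagonal, so this fidelity holds on the span of their uniform errors.

If $\alpha=1$ and $\Gamma_t=\Pi$, Eq. (10) gives $y_t=[1+1/(qn^2)]y_{t-1}$. Taking $k$ assemblies of size $N/k$ gives equality in Eq. (6).

Now let $\Gamma_t=I$ and $0<\alpha\le1$. Then $G_t=y_t\mathbf1\mathbf1^\top+c_t(I-\Pi)$ with $c_0=1$. Its diagonal entries $d_t$ are at most $y_t+c_t$, and

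$$
y_t=y_{t-1}+\frac{\alpha^2d_{t-1}}{qn^2},\qquad c_t=(1-\alpha)^2c_{t-1}+\frac{\alpha^2d_{t-1}}{qn}.
$$

For $qn\ge2$, the ratio $\lambda_t=c_t/y_t$ obeys $\lambda_t\le(1-\alpha/2)\lambda_{t-1}+\alpha^2/(qn)$. Hence $\lambda_t\le n(1-\alpha/2)^t+2/(qn)$, and

$$
\ln\frac{y_T}{y_0}\le\frac{\alpha^2}{qn^2}\Big(T+\frac{2n}{\alpha}+\frac{2T}{qn}\Big).
$$

For $n=\lceil\alpha\sqrt{2T/q}\rceil$, the right side is at most $1/2+o(1)$.

When $\alpha=1$, give $\nu$ separate neurons deterministic unit self-connections and divide the others into assemblies. Then

$$
C_T\ge\nu+\Big\lfloor\frac{N-\nu}{n}\Big\rfloor\big(e^{-1/2}-o(1)\big),
$$

which completes Theorem 1. When $\alpha<1$ and $\nu=0$, the same estimates allow $L^2=4N$ and give $C_T\ge\lfloor N/n\rfloor/3$ for large $T$ and $\varepsilon\le1$.

### 2. The narrowing chain

Put $n_*=(3N/q)^{1/3}$ and $H=qn_*^2/2$, and fix $0<\eta<1$. For $0\le s\le(1-\eta)H$, let layer $s$ contain

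$$
n_s=\big\lfloor n_*\sqrt{1-s/H}\big\rfloor
$$

neurons. The total is at most $n_*+N(1-\eta^{3/2})$, which is below $N$ for large $N$. Feed the input to layer zero with unit weights. Connect layer $s-1$ to layer $s$ with mean $1/n_{s-1}$ and variance $1/(qn_{s-1}^2)$.

Let $y_s$ be the second moment of the average activity in layer $s$, and $d_s$ that of one of its neurons. Then $y_0=d_0=1$, and

$$
y_s=y_{s-1}+\frac{d_{s-1}}{qn_{s-1}n_s},\qquad d_s=y_{s-1}+\frac{d_{s-1}}{qn_{s-1}}.
$$

All layer sizes diverge, so $d_s/y_s=1+o(1)$ uniformly in $s$. Therefore

$$
\ln y_s\le(1+o(1))\sum_{u=1}^s\frac{1}{2(H-u)}=-\tfrac12\ln(1-s/H)+o(1).
$$

The layer average has squared correlation $1/y_s$ with the input at lag $s$. Summing gives ${\rm MC}\ge(1-o(1))(1-\eta^{3/2})\,2H/3$. Since $2H/3=M_*$, letting $\eta\to0$ completes Theorem 4.

### 3. Storage of bits

This example is a repetition code in the manner of von Neumann [19]. Take $\alpha=1$, Gaussian assemblies, $\sigma^2=1/n$, and $\phi(h)=\max(-1,\min(1,2h))$. Condition (4) holds with $\kappa=1+1/q$.

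Start each assembly with all currents equal to $+1$ or all equal to $-1$. While its rates remain saturated, each new current equals the stored sign plus Gaussian noise of variance $(1+1/q)/n$. The probability that any neuron leaves its saturated state within $T$ steps is at most

$$
NT\exp\!\Big[-\frac{n}{8(1+1/q)}\Big].
$$

Assemblies of size $O(\log(NT))$ therefore retain all their bits with high probability.

### 4. Failure of the law without intrinsic noise

Take $\alpha=1$, $\sigma=0$, no input, $h_0=\mathbf1$, and assemblies with $m=1/n$, $\Xi=0$ and $\pi=1/(1+q)$. Choose a smooth $\phi$ with $\phi(j/n)=1$ for $0\le j\le n$ and $\phi'(j/n)=n/j$ for $1\le j\le n$.

All rates remain equal to one. Within an assembly, the matrices $\Gamma_{t+1}W_t$ are independent and substochastic, with mean $(1-\pi^n)\Pi$. For $\delta=\mathbf1/n$, it follows that

$$
|J^\top\delta|^2\le1,\qquad|\mathbb EJ^\top\delta|^2=\frac{(1-\pi)^2(1-\pi^n)^{2T-2}}{n}.
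$$

Choose $n$ of order $\log T$ with $T\pi^n\le1/2$. Each assembly then contributes at least order $1/n$ to the capacity. For $N\ge n$, the total is at least of order $N/\log^2T$, although $\nu=0$.
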